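# A direct proof of the recovery guarantee for low rank matrix completion over $\mathbb{F}_2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X^\star$ be a matrix of rank $r$ over $\mathbb{F}_2$ whose entries are revealed independently with probability $p$. Saunderson, Fazel and Hassibi proposed completing $X^\star$ by imposing every low-weight parity check on its rows and columns that the revealed entries do not contradict. Their main theorem guarantees success with high probability once $p$ exceeds three thresholds, which depend on the dimensions and minimum distances of codes attached to $X^\star$. We prove this theorem by one direct count of false checks and wrong matrices, with no auxiliary lemma or quoted result. The count also removes the rank from two of the three thresholds. For square matrices whose column space has minimum distance at least two, and checks of weight up to $r+1$, we show that uniqueness needs no probabilistic argument: the algorithm succeeds exactly when it accepts no false check.**

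## I. Introduction

Let $X^\star\in\mathbb{F}_2^{n_1\times n_2}$ have rank $r$, and suppose that we see only a random subset of its entries. Recovering the others is the binary analogue of a well-studied problem over the reals [2], and is related to the design of linear index codes [3]. Saunderson, Fazel and Hassibi [1] gave a simple algorithm for this task. It lists the small sets of rows, and of columns, that could sum to zero given the data, and then solves the resulting linear system. Their main result [1, Theorem 1] gives sampling rates at which this system has a unique solution.

The proof in [1] has three layers. The first bounds the probability that random erasures hide some nonzero word of a code. The second applies this bound inside a union bound over checks, to identify the spans of the accepted checks. The third applies it again to a product code, whose parameters are quoted. We know of no simpler published proof. Soleymani, Liu, Mahdavifar and Balzano [4] improve the thresholds for random matrices by substituting a sharper erasure estimate, and keep the other steps. Tan, Balzano and Draper [5] and Yan et al. [6] study when measurements determine a low rank matrix over a finite field, rather than the success of this algorithm.

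Our starting point is that the second layer proves more than is needed. For each small set $S$ of rows, it shows that the columns fully revealed on $S$ detect *every* nonzero vector of the row space. Only one vector matters, namely the sum of the rows in $S$, and that vector is fixed before the entries are sampled. A false check can therefore be treated just like a wrong matrix: each is refuted by any one of many disjoint sets of entries. The erasure lemma, the inner union bound and the identification of spans all drop out. What remains is the three-paragraph proof in Section IV-A, which gives a stronger bound.

The argument in [1] is already short, and ours is also a first-moment argument, of the kind familiar from Occam's razor in learning theory [7]. Our count of wrong matrices is that of [1], with the two classical facts about product codes [8] proved in place. The gain lies in the steps that are removed.

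Section IV-B derives the explicit guarantees [1, Theorems 2 and 3] by a different route. In those settings a second solution would itself produce an accepted false check, so wrong matrices need not be counted at all. Section IV-C gives a family on which our sampling rate is polynomially smaller than that of [1].

## II. Notation and preliminaries

We follow the notation of [1]. Put $[n]=\{1,\dots,n\}$, and let $e_S$ be the indicator vector of a set $S$. We write $\Omega\sim\mathcal{B}([n_1]\times[n_2],p)$ when each position belongs to $\Omega$ independently with probability $p\in[0,1]$. The minimum distance $d(\mathcal{C})$ of a nonzero subspace $\mathcal{C}$ is the least number of ones in a nonzero vector of $\mathcal{C}$. Logarithms are natural, and $0<\epsilon<1$.

The row and column spaces of $X^\star$ are $\mathcal{C}_{\rm row}$ and $\mathcal{C}_{\rm col}$, with minimum distances $d_{\rm row}$ and $d_{\rm col}$. Row $i$ of a matrix $X$ is $X_i$. We assume $X^\star\neq0$, since the algorithm below recovers the zero matrix for every $\Omega$.

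## III. Basic strategy

### A. The algorithm

Fix positive integers $s_1$ and $s_2$. A *row check* is a nonempty set $S\subseteq[n_1]$ with $|S|\le s_1$, and a matrix $X$ *satisfies* it if $e_S^TX=0$. A *column check* is a nonempty set $T\subseteq[n_2]$ with $|T|\le s_2$, and $X$ satisfies it if $Xe_T=0$.

**Definition 1.** *A* completion *is a matrix that agrees with $X^\star$ on $\Omega$. A check is* accepted *if some completion satisfies it. It is* true *if $X^\star$ satisfies it, and* false *otherwise.*

The algorithm of [1] returns
$$\mathcal{X}=\{\text{completions that satisfy every accepted check}\}.$$
In [1] the accepted checks are called apparently consistent, and form the collections $\mathcal{H}_{1,s_1}$ and $\mathcal{H}_{2,s_2}$. These are called *uniquely consistent* with the data if $\mathcal{X}$ has exactly one element. We will show that $\mathcal{X}=\{X^\star\}$.

### B. The guarantee to be proved

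Let $\mathcal{C}_1\subseteq\mathbb{F}_2^{n_1}$ consist of the vectors whose entries sum to zero over every true row check. Define $\mathcal{C}_2\subseteq\mathbb{F}_2^{n_2}$ in the same way from the true column checks. Thus $\mathcal{C}_1\supseteq\mathcal{C}_{\rm col}$ and $\mathcal{C}_2\supseteq\mathcal{C}_{\rm row}$. In the notation of [1], these spaces are $[\mathcal{C}_{\rm col}^\perp]_{\le s_1}^\perp$ and $[\mathcal{C}_{\rm row}^\perp]_{\le s_2}^\perp$. (The second is misprinted there with "col" for "row".)

Put $k_i=\dim(\mathcal{C}_i)$ and $d_i=d(\mathcal{C}_i)$, and define
$$p_0=\frac{k_1k_2\log 2+\log(1/\epsilon)}{d_1d_2},$$
$$p_1=\left(\frac{r\log2+s_1\log n_1+\log(1/\epsilon)}{d_{\rm row}}\right)^{1/s_1},\qquad
p_2=\left(\frac{r\log2+s_2\log n_2+\log(1/\epsilon)}{d_{\rm col}}\right)^{1/s_2}.$$
Theorem 1 of [1] asserts unique consistency, with probability at least $1-3\epsilon$, whenever $p\ge\max\{p_0,p_1,p_2\}$.

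## IV. Recovery guarantees

### A. Analysis

Let $q_1$ and $q_2$ be given by the formulas for $p_1$ and $p_2$ with the term $r\log 2$ deleted. Since $q_i<p_i$, the following result contains [1, Theorem 1].

**Theorem 1.** *If $\Omega\sim\mathcal{B}([n_1]\times[n_2],p)$, then*
$$\Pr[\mathcal{X}\ne\{X^\star\}]\le n_1^{s_1}e^{-p^{s_1}d_{\rm row}}+n_2^{s_2}e^{-p^{s_2}d_{\rm col}}+2^{k_1k_2}e^{-pd_1d_2}.\tag{1}$$
*In particular, if $p\ge\max\{p_0,q_1,q_2\}$, then $\mathcal{X}=\{X^\star\}$ with probability at least $1-3\epsilon$.*

*Proof.* Call a matrix *wrong* if it differs from $X^\star$ but satisfies all true checks, that is, has its columns in $\mathcal{C}_1$ and its rows in $\mathcal{C}_2$. True checks are always accepted. So $\mathcal{X}=\{X^\star\}$ unless a false check is accepted or a wrong matrix is a completion. We add up the probabilities of these events, using $1-t\le e^{-t}$.

If $S$ is a false row check, then $e_S^TX^\star$ is a nonzero vector of $\mathcal{C}_{\rm row}$, so it has a one in at least $d_{\rm row}$ positions $j$. For $S$ to be accepted, none of the corresponding disjoint sets $S\times\{j\}$ can lie inside $\Omega$. This has probability at most $(1-p^{s_1})^{d_{\rm row}}$. There are at most $n_1^{s_1}$ row checks, which gives the first term of (1). Transposing gives the second.

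If $X$ is wrong, then $X-X^\star$ has a nonzero column, hence at least $d_1$ nonzero rows, each with at least $d_2$ ones. For $X$ to be a completion, $\Omega$ must miss all these entries. This has probability at most $(1-p)^{d_1d_2}$. Fix $k_1$ coordinates that determine a vector of $\mathcal{C}_1$. A wrong matrix is determined by the corresponding $k_1$ rows, and each row has at most $2^{k_2}$ possible values. So there are at most $2^{k_1k_2}$ wrong matrices, which gives the third term. Finally, $p\ge\max\{p_0,q_1,q_2\}$ says exactly that each term is at most $\epsilon$. □

When the true checks cut out the row space, the condition involving $p_0$ can be dropped. The next statement contains [1, Corollary 1], which also assumes $\mathcal{C}_1=\mathcal{C}_{\rm col}$.

**Corollary 1.** *Suppose $\mathcal{C}_2=\mathcal{C}_{\rm row}$. If $\Omega\sim\mathcal{B}([n_1]\times[n_2],p)$ with $p\ge\max\{p_1,p_2\}$, then $\mathcal{X}=\{X^\star\}$ with probability at least $1-3\epsilon$.*

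*Proof.* If a wrong matrix $X$ is a completion, then some row $i$ of $X-X^\star$ is a nonzero vector $x\in\mathcal{C}_{\rm row}$, and $\Omega$ misses every $(i,j)$ with $x_j=1$. There are at most $n_12^r$ pairs $(i,x)$. So the last term of (1) can be replaced by $n_12^re^{-pd_{\rm row}}$, which is at most $\epsilon$ because $p\ge p^{s_1}\ge p_1^{s_1}$. □

### B. Applications

Now let $n_1=n_2=n\ge2$ and $s_1=s_2=s$. We consider the two settings of [1, Theorems 2 and 3]:

- **(a)** $X^\star$ is any matrix of rank $r$, and $s=r+1$.
- **(b)** $X^\star$ has rank $r$, with $2^r$ distinct rows and $2^r$ distinct columns, and $s=3$.

We first need a fact from [1, Lemmas 4 and 5], whose proof we include.

**Lemma 1.** *In both settings, $\mathcal{C}_2=\mathcal{C}_{\rm row}$.*

*Proof.* Let $B$ index $r$ columns of $X^\star$ that form a basis of $\mathcal{C}_{\rm col}$. It suffices to show that each $y\in\mathcal{C}_2$ is determined by its entries on $B$, since then $\dim(\mathcal{C}_2)\le r$. Suppose that column $j\notin B$ is the sum of $t$ distinct basis columns. If $t<s$, this relation is a true check, and it determines $y_j$. This covers (a).

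In (b), every vector of $\mathcal{C}_{\rm col}$ is a column. So for $t\ge3$, column $j$ is the sum of one basis column and a column that is a sum of $t-1$ basis columns. This is a true check of size three, and induction on $t$ finishes the proof. □

The next result shows that, in these settings, the rejection of false checks already forces uniqueness. It holds for every set of revealed entries.

**Proposition 1.** *Assume either (a) with $d_{\rm col}\ge2$, or (b). For every $\Omega$, we have $\mathcal{X}=\{X^\star\}$ if and only if no false check is accepted.*

*Proof.* By definition, $X^\star\in\mathcal{X}$ exactly when no false check is accepted. It remains to produce an accepted false check from any $X\in\mathcal{X}$ other than $X^\star$.

Choose $i$ with $X_i\ne X^\star_i$. Since $X$ satisfies all true checks, Lemma 1 gives $X_i\in\mathcal{C}_{\rm row}$. We claim that
$$X_i=\sum_{\ell\in R}X^\star_\ell\quad\text{for some }R\subseteq[n]\setminus\{i\}\text{ with }|R|<s.$$
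In (b), $X_i$ is itself a row of $X^\star$, and it is not row $i$. In (a), the rows of $X^\star$ other than row $i$ span $\mathcal{C}_{\rm row}$, so at most $r$ of them suffice. Indeed, otherwise some vector $v$ would be orthogonal to all of them but not to $X_i^\star$. Then $X^\star v$ would have weight one, contrary to $d_{\rm col}\ge2$.

The check $R\cup\{i\}$ is false, because the corresponding rows of $X^\star$ sum to $X_i+X_i^\star\ne0$. It is accepted, because replacing row $i$ of $X^\star$ by $X_i$ gives a completion that satisfies it. □

The explicit guarantees of [1] now follow from the estimate for false checks alone. The term $r\log2$ is again absent, and the failure probability is $2\epsilon$ rather than $3\epsilon$.

**Theorem 2.** *Assume (a) or (b). If $\Omega\sim\mathcal{B}([n]\times[n],p)$ with*
$$p\ge\left(\frac{s\log n+\log(1/\epsilon)}{\min\{d_{\rm row},d_{\rm col}\}}\right)^{1/s},$$
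*then $\mathcal{X}=\{X^\star\}$ with probability at least $1-2\epsilon$.*

*Proof.* Since $p\le1$, we have $d_{\rm col}\ge s\log n\ge2\log2>1$, so Proposition 1 applies. The probability that a false check is accepted is at most the sum of the first two terms of (1), and each is at most $\epsilon$. □

The algorithm is unchanged, so the running times $O(n^{2r+3})$ and $O(n^7)$ given in [1] are unaffected. Suppose that $s$ is fixed, that both distances are at least a constant multiple of $n$, and that $\epsilon=1/n$. Then the required fraction of entries is $O((\log n/n)^{1/s})$, which tends to zero.

### C. Block diagonal matrices

We finish by comparing the thresholds on an example. Let $X^\star$ be block diagonal with $r$ all-ones blocks of size $m\times m$, so that $n=rm$. Take $s_1=s_2=2$ and fix $\epsilon$. Both $\mathcal{C}_1$ and $\mathcal{C}_2$ consist of the vectors that are constant on each block. They equal the column and row spaces, and have dimension $r$ and minimum distance $m$.

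*1) The improvement can be polynomial:* Let $m=r^2\to\infty$. Then
$$\max\{p_0,p_1,p_2\}=\Theta(n^{-1/6}),\qquad \max\{p_0,q_1,q_2\}=\Theta\big(n^{-1/3}\sqrt{\log n}\big).$$

The second rate is optimal for the algorithm on this family, up to a constant factor. To see this, pair the rows of the first block with those of the second. Each of the $m$ pairs is a false check whose sum has $2m$ ones. It is accepted exactly when each of those $2m$ columns has an unrevealed entry in the pair. The pairs are therefore accepted independently, each with probability $(1-p^2)^{2m}$. If $p^2\le(\log m)/(4m)$, this probability is at least $(1-o(1))m^{-1/2}$. So with probability tending to one, some pair is accepted and $X^\star\notin\mathcal{X}$.

*2) Corollary 1 needs its own argument:* In [1] the corollary is deduced from the main theorem by arguing that $\max\{p_1,p_2\}\ge p_0$. This inequality can fail. If $m\to\infty$ and $r/m\to4/3$, then
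$$p_1=p_2\to\sqrt{\tfrac43\log2}<1,\qquad p_0\to\tfrac{16}{9}\log2>1.$$
The corollary is nevertheless true, since the proof in Section IV-A does not use this comparison.
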